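# Approximation thresholds for joint isotonic regression of (Value-at-Risk, Expected Shortfall) and (mean, variance)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely the joint isotonic regression problem of Mühlemann and Ziegel can be solved in polynomial time under homogeneous losses. We allow arbitrary finite partial orders and assume that the empirical Bayes risk is nonnegative at each covariate value. For the $p$-homogeneous loss, the approximation threshold is $2^{1-p}$ for (Value-at-Risk, Expected Shortfall), $0<p<1$, and $2^{1-2p}$ for (mean, variance), $0<p<1/2$. A minimum cut attains every larger factor, and every smaller factor is NP-hard. The lower bound rests on the factor-two gap for vertex cover, which follows from the Unique Games Conjecture and is proved in a 2026 preprint. For the logarithmic loss and positive Bayes risks, the best additive error in the average loss of $n$ observations has order $\log n$ unless P = NP, even for covariates in $\mathbb R^3$.

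## 1 Introduction

Given observations $(z_1,y_1),\dots,(z_n,y_n)$ with ordered covariates, isotonic regression estimates a conditional functional $T$ by minimizing a consistent loss over all increasing functions. For means and quantiles, this can be done in polynomial time on any partial order, and one fit is optimal for all consistent losses (Barlow et al., 1972; Jordan et al., 2022).

The variance and the expected shortfall $\mathrm{ES}_\alpha$ have no strictly consistent loss. They are, however, the Bayes risks of losses $L$ for the mean and the $\alpha$-quantile $q_\alpha$. The pair formed by a functional and its Bayes risk has the consistent losses
$$\tilde L(x,v,y)=H(v)+h(v)\big(L(x,y)-v\big),\tag{1}$$
where $h=H'$ is positive and decreasing (Fissler and Ziegel, 2016; Frongillo and Kash, 2021). Common choices are the homogeneous losses $H(t)=\sqrt t$ and $H(t)=\log t$ (Nolde and Ziegel, 2017; Patton et al., 2019).

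Mühlemann and Ziegel (2021) introduced isotonic regression for such pairs. They found that a fit which is optimal for all $h$ rarely exists, so that one has to commit to a loss. For a given loss, they proposed to alternate between the two components and conjectured that this reaches a global optimum. They also extended the problem to partial orders. Alternating schemes for ordered normal means and variances go back to Shi (1994). For a single isotonic function, even non-convex losses can be minimized globally after discretization (Bach, 2018). We know of no approximation guarantee or hardness result for the joint problem.

In this article, we ask how far any efficient method can improve on the alternating algorithm. We assume that the empirical Bayes risk at each covariate value is nonnegative, which is automatic for the variance. Consider $(q_\alpha,\mathrm{ES}_\alpha)$ with $H(t)=\sqrt t$, the first loss in the simulations of Mühlemann and Ziegel. The alternating algorithm can miss the optimal loss by a factor of order $\sqrt n$. We give an algorithm with factor $\sqrt2+\varepsilon$ on every partial order, and show that every factor below $\sqrt2$ is NP-hard on general partial orders. The bounds also match for the other power losses, and for the weight $h(t)=1/(t+0.1)$ that those authors use for $(\mathbb E,\mathrm{var})$, where the threshold is $2$. These lower bounds use the vertex cover gap of Khot and Regev (2008), made unconditional by OpenAI (2026). All our lower bounds concern worst-case data.

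The algorithm duplicates the variables as in roof duality (Hammer et al., 1984; Hochbaum et al., 1993). What is specific to (1) is the rounding inequality that produces the exact constant. The obstacle to a matching lower bound is that the same order constrains both components, so one cannot tie two Bayes risks together while leaving the two quantiles free. We overcome this with translated copies of the data and a telescoping argument.

Section 2 fixes the setting. Section 3 contains the algorithm and the lower bound. Section 4 treats the logarithmic loss, which includes Gaussian maximum likelihood. In the appendix, we show that for $(q_\alpha,\mathrm{ES}_\alpha)$ and smooth non-constant $h$, hardness starts with bivariate covariates.

## 2 Preliminaries

The set $\mathcal Z$ of observed covariate values carries a partial order $\preceq$. The responses are rational, and the $n$ observations are listed one by one. Let $m_z$ be the number of observations at $z$, and put
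$$\ell_z(x)=\frac1{m_z}\sum_{i:z_i=z}L(x,y_i),\qquad \underline L_z=\min_x\ell_z(x).$$
We assume throughout that $\underline L_z\ge0$, and we write $\tau_z$ for the largest minimizer of $\ell_z$. Monotonicity is meant in the weak sense. An exponent $k$ distinguishes the two pairs that we study.

**Example 2.1.** For $(q_\alpha,\mathrm{ES}_\alpha)$ with a fixed rational $\alpha\in(0,1)$, let $L(x,y)=\alpha^{-1}\mathbb 1\{y\le x\}(x-y)-x$ and $k=1$. The function $\ell_z$ is convex and piecewise linear. Its right derivative at $x$ is $\#\{i:z_i=z,\ y_i\le x\}/(\alpha m_z)-1$.

**Example 2.2.** For $(\mathbb E,\mathrm{var})$, let $L(x,y)=(x-y)^2$ and $k=2$. Then $\ell_z(x)=(x-\tau_z)^2+\underline L_z$.

In both examples, $\ell_z^{1/k}$ is convex.

We call $H$ *regular* if the following conditions hold.

- $H(t)=\int_0^th$ for a continuous decreasing $h:(0,\infty)\to(0,\infty)$.
- $H(t)=O(t^\gamma)$ as $t\downarrow0$, for some $\gamma>0$.
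- $h$ and $H$ can be evaluated at rational points in time polynomial in the length of the argument and the number of digits required.

This covers $t^p$ for rational $p\in(0,1)$ and all four losses in the simulations of Mühlemann and Ziegel (2021). We take $H$ to be either regular or the logarithm. In the latter case, we require $\underline L_z>0$.

Put $\varphi(v)=H(v)-vh(v)$. Since $H$ is concave, $\varphi$ is increasing and
$$\varphi(v)+h(v)t\ge H(t),\qquad\text{while}\qquad \varphi(v)+h(v)t\le H(v)\quad\text{if }t\le v.\tag{2}$$
If $H$ is regular, then $\varphi\ge0$, $H$ is subadditive, and $H(st)\ge sH(t)$ for $s\in[0,1]$.

The joint isotonic regression problem is to minimize
$$F(g_1,g_2)=\frac1n\sum_{z\in\mathcal Z}m_z\big[\varphi(g_2(z))+h(g_2(z))\,\ell_z(g_1(z))\big]$$
over increasing $g_1:\mathcal Z\to\mathbb R$ and decreasing $g_2:\mathcal Z\to(0,\infty)$. We write $F(g_1)=\inf_{g_2}F(g_1,g_2)$ and $\mathrm{OPT}=\inf_{g_1}F(g_1)$. For $(\mathbb E,\mathrm{var})$, negating the responses and reversing the order gives the equivalent problem with two increasing functions.

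For $\lambda\in\mathbb R^{\mathcal Z}$, let $\lambda^*$ be its decreasing least squares fit with weights $m_z$. We use two standard facts (Barlow et al., 1972). On each of its level sets, $\lambda^*$ equals the weighted mean of $\lambda$. Moreover,
$$\sum_zm_z\omega_z\lambda_z^*\le\sum_zm_z\omega_z\lambda_z\qquad\text{for every increasing }\omega.\tag{3}$$
By the first fact, the two sides are equal whenever $\omega$ is a function of $\lambda^*$.

**Lemma 2.3.** *Let $\lambda_z=\ell_z(g_1(z))$. Then*
$$F(g_1)=\frac1n\sum_zm_zH(\lambda_z^*)=\lim_{\delta\downarrow0}F(g_1,\lambda^*+\delta).$$
*Some $g_1$ with values in $[\min y_i,\max y_i]$ attains $\mathrm{OPT}$. For $(q_\alpha,\mathrm{ES}_\alpha)$, its values can be taken among the responses.*

*Proof.* For any decreasing $g_2$, apply (3) with $\omega=h(g_2)$ and then (2). This gives $nF(g_1,g_2)\ge\sum m_zH(\lambda_z^*)$. The equality case of (3) and the second part of (2) give $nF(g_1,\lambda^*+\delta)\le\sum m_zH(\lambda^*_z+\delta)$. The formula follows.

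Clipping $g_1$ to the range of the responses increases no $\ell_z$, and $F$ is continuous, so the minimum is attained. In Example 2.1, suppose that the value of $g_1$ on one of its level sets is not a response. Vary this value between the nearest responses or other values of $g_1$. As an infimum of affine functions, $F$ is concave along this interval, so one endpoint is optimal. Repeating the step proves the last claim. ∎

It therefore suffices to find $g_1$. Since $F(g_1)$ can be evaluated, hardness of approximating $\mathrm{OPT}$ implies hardness of finding a good fit. We use the following results on graphs with $N$ vertices.

**(G1)** For every $\eta\in(0,1/4)$, it is NP-hard to distinguish graphs with independence number at least $(1/2-\eta)N$ from graphs with independence number at most $\eta N$.

**(G2)** For some $\eta_0>0$, it is NP-hard to approximate within $\eta_0N$ the independence number of a graph of maximum degree three. The same holds for the maximum cut of a 3-regular graph (Berman and Karpinski, 1999; Alimonti and Kann, 2000).

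Khot and Regev (2008) derived (G1) from the Unique Games Conjecture. The unconditional statement is the main theorem of the preprint OpenAI (2026). Only Theorem 3.7 and the lower bounds in Corollary 3.8 depend on it.

## 3 Approximate isotonic regression

### 3.1 General results

Let $H$ be regular, and let $S=\min_{g_1}\sum_iL(g_1(z_i),y_i)$ be the optimal value of the ordinary isotonic regression. It is a rational number that can be computed in polynomial time. The alternating algorithm starts from a minimizer $g_1^{(1)}$ of this problem. It then sets $g_2=\lambda^*$, refits $g_1$ with weights $h(g_2)$, and repeats. Lemma 2.3, subadditivity and Jensen's inequality give
$$H(S)/n\le\mathrm{OPT}\le F(g_1^{(1)})\le H(S/n).\tag{4}$$
For $H(t)=t^p$, the first step is thus within a factor $n^{1-p}$ of the optimum. Iterating need not improve this order.

**Example 3.1.** Consider $(q_\alpha,\mathrm{ES}_\alpha)$ with $H(t)=t^p$ on the chain $1\prec2$. Fix an integer $m_0$ such that $\mu=\alpha m_0$ is an integer and $\mu\ge3$. At $z=1$, take $m_0$ responses: one equal to $-2$, $\mu-3$ equal to $0$, and the rest equal to $1$. At $z=2$, take $Nm_0$ responses: $N\mu+1$ equal to $0$ and the rest equal to $1$. Both Bayes risks vanish, and on $[0,1]$,
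$$m_1\ell_1(x)=2(1-x)/\alpha,\qquad m_2\ell_2(x)=x/\alpha .$$
The unique first fit is $g_1\equiv1$. Since $\lambda_1=0<\lambda_2$, the function $\lambda^*$ is constant, and the algorithm stops with loss $(\alpha n)^{-p}$. The fit $g_1\equiv0$ has loss $(m_0/n)(2/\mu)^p$, which is smaller by the factor $2^{-p}(n/m_0)^{1-p}$.

### 3.2 Solution by a minimum cut

For regular $H$, define
$$\rho=\sup_{r,r'\ge0,\ r+r'>0}\frac{2H\big(((r+r')/2)^k\big)}{H(r^k)+H(r'^k)}.$$
Since $H$ is increasing, $1\le\rho\le2$. We will show that every factor above $\rho$ is attainable.

Write $\ell_z=\underline L_z+\ell_z^++\ell_z^-$, where $\ell_z^+(x)=\ell_z(\max(x,\tau_z))-\underline L_z$ is increasing and $\ell_z^-(x)=\ell_z(\min(x,\tau_z))-\underline L_z$ is decreasing. Put
$$\ell_z(x,x')=\underline L_z+\ell_z^+(x)+\ell_z^-(x').$$
For increasing $f,f'$ and positive decreasing $v,v'$ on $\mathcal Z$, consider
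$$R(f,v,f',v')=\frac1{2n}\sum_zm_z\Big[\varphi(v_z)+h(v_z)\ell_z(f_z,f_z')+\varphi(v_z')+h(v_z')\ell_z(f_z',f_z)\Big].$$
This is a relaxation, because $R(f,v,f,v)=F(f,v)$.

**Lemma 3.2.** *Restrict $f,f'$ to a finite set of values $X$, and $v,v'$ to a finite set of values $V$. Then minimizing $R$ is a minimum cut problem with $O(|\mathcal Z|(|X|+|V|))$ nodes.*

*Proof.* Use the variables $f_z$, $v_z$, $-f_z'$ and $-v_z'$. Each of the products
$$h(v_z)\ell_z^+(f_z),\quad h(v_z)\ell_z^-(f_z'),\quad h(v_z')\ell_z^+(f_z'),\quad h(v_z')\ell_z^-(f_z)$$
is a decreasing function of one of these variables times an increasing function of another. All remaining terms involve a single variable.

Encode each variable $\xi$ by the indicators $\mathbb 1\{\xi\ge s\}$, as in Ishikawa (2003). Then $R$ is an affine function of the indicators plus terms $-c\beta\beta'$, where $c\ge0$ and $\beta,\beta'$ are indicators. Since $-\beta\beta'=\beta(1-\beta')-\beta$, this is the capacity of a source-sink cut, up to a constant. The consistency of the encoding and the order constraints are inequalities $\beta\le\beta'$, which are imposed by arcs of infinite capacity. ∎

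**Lemma 3.3.** *For all such $f,v,f',v'$, we have $F\big((f+f')/2\big)\le\rho\,R(f,v,f',v')$.*

*Proof.* We first show that
$$\ell_z\Big(\frac{x+x'}2\Big)^{1/k}\le\frac{\ell_z(x,x')^{1/k}+\ell_z(x',x)^{1/k}}2.\tag{5}$$
If $x$ and $x'$ lie on the same side of $\tau_z$, the two losses on the right are $\ell_z(x)$ and $\ell_z(x')$, and (5) is the convexity of $\ell_z^{1/k}$. Otherwise, we may assume $x'<\tau_z<x$. Then $\ell_z(x',x)=\ell_z(\tau_z)$ and $\ell_z(x,x')\ge\max(\ell_z(x),\ell_z(x'))$. By convexity, the right side of (5) bounds $\ell_z^{1/k}$ at $(x'+\tau_z)/2$ and at $(x+\tau_z)/2$. The point $(x+x')/2$ lies between these two, so (5) follows.

Next, let $a_z=(\varphi(v_z)+\varphi(v_z'))/2$. By homogeneity, there is a number $\omega_z$ such that
$$\omega_zs^k=\min\Big\{\tfrac12\big(h(v_z)r^k+h(v'_z)r'^k\big):r,r'\ge0,\ r+r'=2s\Big\}\quad\text{for all }s\ge0.\tag{6}$$
Since $h(v_z)$ and $h(v_z')$ increase in $z$, so does $\omega_z$. For the minimizing $r,r'$ in (6), inequality (2) gives
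$$a_z+\omega_zs^k\ge\tfrac12\big(H(r^k)+H(r'^k)\big)\ge H(s^k)/\rho.$$
Let $\lambda_z=\ell_z((f_z+f'_z)/2)$. By Lemma 2.3, the last display and (3),
$$nF\big((f+f')/2\big)\le\rho\sum_zm_z(a_z+\omega_z\lambda_z^*)\le\rho\sum_zm_z(a_z+\omega_z\lambda_z).$$
Finally, (5) and (6) show that $2\omega_z\lambda_z\le h(v_z)\ell_z(f_z,f'_z)+h(v_z')\ell_z(f'_z,f_z)$. Hence the last sum is at most $nR$. ∎

**Theorem 3.4.** *Let $H$ be regular and $\varepsilon>0$. For either pair and every partial order, an increasing $\hat g_1$ with $F(\hat g_1)\le(\rho+\varepsilon)\mathrm{OPT}$ can be computed in polynomial time.*

*Proof.* We may take $\varepsilon$ rational. If $S=0$, then $g_1^{(1)}$ is optimal by (4). Otherwise, choose a rational $\delta\in(0,1]$ with $H(\delta)\le\varepsilon H(S)/n\le\varepsilon\,\mathrm{OPT}$. Because $H(S)\ge H(1)\min(S,1)$ and $H(\delta)=O(\delta^\gamma)$, we can take $\delta$ of polynomial length.

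Let $V$ consist of the numbers $\delta(1+\varepsilon)^j$, $j\ge0$, up to the first that exceeds $\delta+\max_{i,i'}L(y_i,y_{i'})$. Let $X$ consist of the responses and of those numbers $y_i-\delta(1+\varepsilon)^j$, $j\ge 0$, that exceed the smallest response. Both sets have polynomial size.

Take an optimal $g_1$ as in Lemma 2.3, with losses $\lambda$. Round $\lambda_z^*+\delta$ up to $v_z\in V$. Then $v$ is decreasing and a function of $\lambda^*$, so
$$\frac1n\sum_zm_z\big[\varphi(v_z)+h(v_z)(\lambda_z+\delta)\big]\le\frac1n\sum_zm_zH(v_z)\le(1+\varepsilon)\big(\mathrm{OPT}+H(\delta)\big).$$
Round $g_1(z)$ down to $f_z\in X$. Then $f$ is increasing. In Example 2.1, $f=g_1$. In Example 2.2, the choice of $X$ gives $|f_z-y_i|\le\max\{\delta,(1+\varepsilon)|g_1(z)-y_i|\}$ for all $i$. In both cases, $\ell_z(f_z)\le(1+\varepsilon)^2(\lambda_z+\delta)$. As $\varphi\ge0$, we obtain
$$R(f,v,f,v)=F(f,v)\le(1+\varepsilon)^4\,\mathrm{OPT}.$$

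Now minimize $R$ on the grids using Lemma 3.2. Polynomially many digits of the capacities suffice to keep the error below $\varepsilon H(S)/n$. By Lemma 3.3, the average of the two resulting increasing functions has loss at most $\rho((1+\varepsilon)^4+\varepsilon)\mathrm{OPT}$. Rescaling $\varepsilon$ completes the proof. ∎

### 3.3 Optimality of the factor

All our lower bounds come from one construction. Its building blocks are small samples with a prescribed loss.

**Lemma 3.5.** *Let $b>0$, $c\ge0$ and $x_0\ge0$ be rational, with $b$ and $c$ squares of rationals if $k=2$. There are a constant $m_0$, a length $B$ depending only on $b$, and two samples of $m_0$ rational responses whose average losses at $x_0+Bs$, $s\in[0,1]$, are*
$$c+bs^k\quad\text{(positive sample)},\qquad c+b(1-s)^k\quad\text{(negative sample)}.$$
*Both losses decrease to the left of $[x_0,x_0+B]$ and increase to its right.*

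*Proof.* For $k=2$, take $m_0=2$, $B=\sqrt b$, and the responses $x_0\pm\sqrt c$ or $x_0+B\pm\sqrt c$, respectively.

For $k=1$, take $m_0$ and $\mu$ as in Example 3.1, and $B=\mu b$. Place $\mu-1$ responses at a point $y_0\le x_0$. In the positive sample, place two more at $x_0$. Place all remaining responses at $x_0+B$. The slope of the loss is $\pm1/\mu$ on the interval, negative to its left and positive to its right. The loss at $x_0$ is $(1-1/\mu)(x_0-y_0)-x_0$, and we choose $y_0$ so that this equals $c$ or $c+b$, respectively. ∎

A *scheme* consists of the following objects.

- A number $b$ and a finite partially ordered set of *rows* $r$, each with a *base* $c_r$, where $b$ and $c_r$ are as in Lemma 3.5.
- A finite set of *cells* $a$, each with a row $r(a)$, a numbered *column*, a sign and a positive integer weight $w_a$.
- Integer row weights $W_r>\sum_{r(a)=r}w_a$.
- A set of *links* $(a,a')$, each joining a negative cell $a$ to a positive cell $a'$ in the same column, with $r(a)\prec r(a')$.

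A *cover* assigns a number $e_a\in[0,1]$ to each cell, with $e_a+e_{a'}\ge1$ on every link. Put
$$\lambda_r(e)=c_r+\frac b{W_r}\sum_{r(a)=r}w_ae_a^k,\qquad\Psi(u)=\frac{\sum_rW_rH(u_r)}{\sum_rW_r}.$$

Given an integer $K$, we turn a scheme into a data set. First, add to each row an unlinked positive *filler* cell in a new column, so that the weights in row $r$ sum to $W_r$. Then place $K$ copies of the scheme side by side and number all columns consecutively. The covariate set consists of all resulting cells. We let $a\prec a'$ if $(a,a')$ is a link, or if $a$ lies in an earlier column than $a'$ and $r(a)\preceq r(a')$. Since two links cannot be composed, this is a partial order.

A cell $a$ in column $j$ receives $w_a$ repetitions of the sample of its sign, with base $c_{r(a)}$ and interval $[(j-1)B,jB]$. Its Bayes risk is $c_{r(a)}$, and $n=m_0K\sum_rW_r$.

If each column of the scheme is a single linked pair, then the order is the componentwise order on the pairs (column, row). In that case, the covariates embed in $\mathbb R^{d+1}$ whenever the rows embed in $\mathbb R^d$.

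The order does not force $g_2$ to be constant along a row. The next result shows that the copies have almost the same effect.

**Proposition 3.6.** *Let $H$ be regular, or let $H=\log$ and $c_r\ge3$ for all $r$.*

*(a) If $e$ is a cover and $u\ge\lambda(e)$ is decreasing on the rows, then $\mathrm{OPT}\le\Psi(u)$.*

*(b) We have $\mathrm{OPT}\ge(1-1/K)\min_e\Psi(\lambda(e))$, where the minimum is over all covers.*

*Proof.* (a) Put $e_a=0$ on the fillers. Within the interval of its column, place $g_1(a)$ at relative position $e_a$ if $a$ is positive and $1-e_a$ if $a$ is negative. The cover condition makes $g_1$ increasing. The function $g_2(a)=u_{r(a)}+\delta$ is decreasing, and (2) gives $F(g_1,g_2)\le\Psi(u+\delta)$. Let $\delta\downarrow0$.

(b) Let $g_1$ be optimal. Clipping each value to the interval of its column preserves monotonicity and increases no loss, so we may assume that this has been done. Reversing the correspondence in (a), each copy $q$ defines a cover $e^q$. Let $g_2=\lambda^*+\delta$ as in Lemma 2.3. Our assumptions give $\varphi(g_2)\ge0$.

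Let $v_{q,r}$ be the maximum of $g_2$ on row $r$ of copy $q$. Then $h(g_2)\ge h(v_{q,r})$ on these cells. Every cell in row $r$ of copy $q-1$ precedes all of them, so $\varphi(g_2)\ge\varphi(v_{q,r})$ on row $r$ of copy $q-1$.

In $nF(g_1,g_2)$, group the $\varphi$-terms of row $r$ in copy $q-1$ with the $h$-terms of row $r$ in copy $q$. By (2), their sum is at least
$$m_0W_r\big[\varphi(v_{q,r})+h(v_{q,r})\lambda_r(e^q)\big]\ge m_0W_rH(\lambda_r(e^q)).$$
Sum over all $r$ and $q=2,\dots,K$. The terms left over are nonnegative. Dividing by $n$ and letting $\delta\downarrow0$ gives the claim. ∎

For regular $H$, define
$$\rho_0=\limsup_{t\downarrow0}\frac{2H(2^{-k}t)}{H(t)},\qquad\rho_\infty=\limsup_{t\to\infty}\frac{2H(2^{-k}t)}{H(t)}.$$
Let $\underline\rho=\max(\rho_0,\rho_\infty)$ if $H$ is unbounded, and $\underline\rho=\rho_0$ otherwise.

A link also orders the fitted Bayes risks at its two ends. To make this constraint harmless, we copy each vertex of a graph to several widely separated scales, with compensating weights. Belgi and Nutov (2026) use the same device for a minimum power covering problem.

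**Theorem 3.7.** *Let $H$ be regular and $1\le\rho'<\underline\rho$. For either pair, (G1) implies that approximating $\mathrm{OPT}$ within the factor $\rho'$ on general partial orders is NP-hard.*

*Proof.* Fix $\rho''\in(\rho',\underline\rho)$ and a large integer $M$. Put $C=M^2$, $\eta=M^{-2}$ and $K=M$. Choose rational numbers $t_1>\dots>t_{C+1}>0$ with
$$2H(2^{-k}t_\nu)\ge\rho''H(t_\nu),\qquad H(t_{\nu+1})\le H(t_\nu)/M,\qquad\nu=1,\dots,C.$$
If $\underline\rho=\rho_0$, they can be chosen successively from $t_1$ downwards. Otherwise, $H$ is unbounded and they can be chosen from $t_{C+1}$ upwards.

Let $b>t_1$ be a square integer. For a sufficiently large $D$, there are integers $W_\nu$ such that $w_\nu=t_\nu W_\nu/(2b)$ is an integer and
$$D\le W_\nu H(t_\nu)\le(1+1/M)D.$$
None of these numbers depends on the input graph.

Given a graph on $N$ vertices, take one row $(\nu,i)$ for each $\nu\le C$ and each vertex $i$, with $(\nu,i)\prec(\nu',j)$ exactly when $\nu<\nu'$. Row $(\nu,i)$ has base $0$, weight $W_\nu$, and one cell of each sign with weight $w_\nu$. All these cells lie in one column. Link the negative cell of $(\nu,i)$ to the positive cell of $(\nu',j)$ whenever $\nu<\nu'$ and $i,j$ are adjacent. If $e^-$ and $e^+$ are the values of a cover in row $(\nu,i)$, then
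$$\lambda_{\nu,i}(e)=t_\nu\big((e^-)^k+(e^+)^k\big)/2.$$

**Case 1:** The graph has an independent set $I$ with $|I|\ge(1/2-\eta)N$. For $i\in I$, put $e^\pm=0$ and $u_{\nu,i}=t_{\nu+1}$. For $i\notin I$, put $e^\pm=1$ and $u_{\nu,i}=t_\nu$. Then $e$ is a cover, $u\ge\lambda(e)$ is decreasing, and
$$\sum_rW_rH(u_r)\le\Big(1+\frac1M\Big)\Big(\frac12+\eta+\frac1M\Big)DCN.\tag{7}$$

**Case 2:** Every independent set has at most $\eta N$ vertices. Let $e$ be any cover, and call a row *light* if $e^-+e^+<1-1/M$. Split $[0,1]$ into $M$ intervals of equal length, and classify the light rows by the interval that contains $e^+$.

A class cannot contain rows $(\nu,i)$ and $(\nu',j)$ with $\nu<\nu'$ and $i,j$ adjacent, since that would give
$$e^-_{\nu,i}+e^+_{\nu',j}\le e^-_{\nu,i}+e^+_{\nu,i}+1/M<1.$$
Hence the vertices that occur at least twice in a class form an independent set. A class therefore has at most $N+C\eta N=2N$ rows, and at most a fraction $2/M$ of all rows is light.

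In every other row, convexity gives $\lambda_{\nu,i}(e)\ge(1-1/M)^k2^{-k}t_\nu$. Consequently,
$$\sum_rW_rH(\lambda_r(e))\ge\Big(1-\frac2M\Big)\Big(1-\frac1M\Big)^k\frac{\rho''}2DCN.\tag{8}$$

Proposition 3.6 turns (7) into an upper bound on $\mathrm{OPT}$ in Case 1, and (8) into a lower bound in Case 2. The ratio of the second bound to the first tends to $\rho''$ as $M\to\infty$, so it exceeds $\rho'$ for a suitable constant $M$. The data set has polynomial size, and the claim follows from (G1). ∎

We say that the problem has *threshold* $\rho$ if every factor above $\rho$ is attainable in polynomial time and every factor in $[1,\rho)$ is NP-hard.

**Corollary 3.8.** *Given (G1), the thresholds on general partial orders, for data with $\underline L_z\ge0$, are as follows.*

| Loss | $(q_\alpha,\mathrm{ES}_\alpha)$ | $(\mathbb E,\mathrm{var})$ |
|---|---|---|
| $H(t)=t^p$, rational $p\in(0,1)$ | $2^{1-p}$ | $\max(1,2^{1-2p})$ |
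| $h(t)=1/(t+c)$, rational $c>0$ | $2$ | $2$ |

*Proof.* Let $H(t)=t^p$. If $kp<1$, then $r\mapsto r^{kp}$ is subadditive, so $\rho=2^{1-kp}=\underline\rho$. If $kp\ge1$, this function is convex, so $\rho=1$. For $H(t)=\log(1+t/c)$, we have $\rho_\infty=2$ and hence $\rho=\underline\rho=2$. Apply Theorems 3.4 and 3.7. ∎

The hard instances for $(q_\alpha,\mathrm{ES}_\alpha)$ use repeated covariate values and responses of both signs. We do not determine the threshold when $\underline\rho<\rho$, as happens for $h(t)=e^{-t}$, or for covariates of fixed dimension.

## 4 The logarithmic loss

For $H=\log$, rescaling the responses adds a constant to the loss, so the natural measure of error is additive. For $(\mathbb E,\mathrm{var})$, the problem is maximum likelihood estimation of ordered normal means and variances. The next result shows that, unless P = NP, no efficient algorithm keeps the error in the average log-likelihood bounded.

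**Theorem 4.1.** *Let $H=\log$, and consider either pair on data with $\underline L_z>0$.*

*(a) On every partial order, $\hat g_1(z)=\min_{z'\succeq z}\tau_{z'}$ satisfies $F(\hat g_1)\le\mathrm{OPT}+\log n+O(1)$.*

*(b) For some $\gamma>0$, it is NP-hard to approximate $\mathrm{OPT}$ within $\gamma\log n$, even for covariates in $\mathbb R^3$ with the componentwise order.*

*Proof.* (a) The function $\hat g_1$ is increasing. Let $g_1$ be optimal, with losses $\lambda$. Since $\lambda^*$ consists of weighted means of positive numbers,
$$m_{z'}\lambda_{z'}\le n\lambda^*_{z'}\le n\lambda_z^*\qquad\text{for }z'\succeq z.\tag{9}$$
If $g_1(z)\le\hat g_1(z)$, then $\ell_z(\hat g_1(z))\le\lambda_z$, because $\hat g_1(z)\le\tau_z$. Otherwise, pick $z'\succeq z$ with $\hat g_1(z)=\tau_{z'}$. Then $d=g_1(z)-\hat g_1(z)$ satisfies $0<d\le g_1(z')-\tau_{z'}$.

In Example 2.2, it follows that $\ell_z(\hat g_1(z))\le2\lambda_z+2d^2\le2\lambda_z+2\lambda_{z'}$. In Example 2.1, let $a$ be the numerator of $\alpha$. To the right of $\tau_{z'}$, the slope of $m_{z'}\ell_{z'}$ is a positive integer multiple of $1/a$, so $d\le am_{z'}\lambda_{z'}$. As $\ell_z$ has slope at least $-1$, we also have $\ell_z(\hat g_1(z))\le\lambda_z+d$.

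In every case, (9) gives $\ell_z(\hat g_1(z))\le C_0n\lambda_z^*$ for a constant $C_0$. Taking $g_2=C_0n\lambda^*$ and using (2), we obtain $F(\hat g_1)\le\mathrm{OPT}+\log(C_0n)$.

(b) Take a graph of maximum degree three on $\{1,\dots,N\}$, with independence number $\iota N$. Compute greedily a proper colouring $\chi$ with colours $1,\dots,4$. The rows are the vertices, with $i\prec j$ exactly when $\chi(i)<\chi(j)$. For each edge $ij$ with $i\prec j$, create a column in which a negative cell in row $i$ is linked to a positive cell in row $j$. The map $i\mapsto(N\chi(i)+i,\,N\chi(i)-i)$ embeds the rows in $\mathbb R^2$, so the covariates embed in $\mathbb R^3$.

Put $\theta_i=(2N)^{2(5-\chi(i))}$. The cells in row $i$ have weight $\theta_i$, and the base is $c_i=\theta_i/N^2$, which is a square and at least $4$. Let $W_i=b=4(2N)^8$ and $K=N$. Then $n=O(N^{10})$, and for every cover,
$$\lambda_i(e)=\theta_i\Big(N^{-2}+\sum_{r(a)=i}e_a^k\Big)\in\big[\theta_i/N^2,\,4\theta_i\big].$$
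If $i\prec j$, then $4\theta_j\le\theta_i/N^2$, so $\lambda(e)$ is decreasing. Since $\Psi(\lambda(e))=O(\log N)$, Proposition 3.6 gives $\mathrm{OPT}=\min_e\Psi(\lambda(e))+o(1)$.

Let $A=N^{-1}\sum_i\log\theta_i$. The cover that is $0$ in the rows of a maximum independent set and $1$ elsewhere has $\Psi\le A-2\iota\log N+\log4$. Conversely, for any cover, the rows in which all $e_a<1/2$ form an independent set, and all other rows have $\lambda_i(e)\ge\theta_i/4$. Thus $\Psi\ge A-2\iota\log N-\log4$, and
$$\mathrm{OPT}=A-2\iota\log N+O(1).$$
An approximation within $\gamma\log n$ therefore determines $\iota$ within $5\gamma+o(1)$. By (G2), this is NP-hard if $5\gamma<\eta_0$. ∎

## A Covariates in one and two dimensions

For $(q_\alpha,\mathrm{ES}_\alpha)$, hardness requires neither a homogeneous loss nor a complicated order. The following result covers $h(t)=e^{-t}$, among others. Its reduction passes through the minimization of a concave function of the in-degrees of an orientation, a type of problem studied by Cardinal et al. (2008).

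**Proposition A.1.** *Consider $(q_\alpha,\mathrm{ES}_\alpha)$ in the setting of Section 2.*

*(a) On a total order, a fit with loss at most $\mathrm{OPT}+2^{-n}$ can be computed in polynomial time.*

*(b) Suppose that $h$ is continuously differentiable and not constant. For every $\gamma>0$, it is NP-hard to approximate $\mathrm{OPT}$ within $n^{-\gamma}$ for covariates in $\mathbb R^2$ with the componentwise order.*

*Proof.* (a) For an interval $Q\subseteq\mathcal Z$ and responses $x\le x'$, let $S(Q,x,x')$ be the minimum of $\sum_{z\in Q}m_z\ell_z(f_z)$ over increasing $f:Q\to[x,x']$. This is the value of a linear program. Let $V$ be the set of the $O(n^4)$ numbers $S(Q,x,x')/\sum_{z\in Q}m_z$.

Take an optimal $g_1$ with values among the responses. Let $Q$ be a level set of $\lambda^*$, and let $x,x'$ be the values of $g_1$ at its ends. Then $g_1$ attains $S(Q,x,x')$. Otherwise, replacing $g_1$ on $Q$ would lower $F(g_1,\lambda^*+\delta)$ by an amount bounded away from zero as $\delta\downarrow0$. Hence $\lambda^*$ takes its values in $V$.

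Now restrict $g_1$ to the responses and $g_2$ to $V+\delta$. Minimizing $F(g_1,g_2)$ is then a shortest path problem in an acyclic graph on the triples $(z,g_1(z),g_2(z))$. For $H=\log$, we take $\delta=0$ and lose nothing. For regular $H$, the restriction costs at most $H(\delta)$, which is below $2^{-n-1}$ for some $\delta$ of polynomial length. Computing the arc lengths to polynomially many digits gives the claim.

(b) Choose a rational $v_0>0$ with $h'(v_0)<0$, taking $v_0=3$ if $H=\log$. Fix a rational $\Lambda>3/h(v_0)$. Take a 3-regular graph on $\{1,\dots,N\}$ with $N$ large, and let $\kappa$ be the size of its maximum cut.

The rows form the chain $1\prec\dots\prec N$. For each edge $ij$ with $i<j$, create a column in which a negative cell in row $i$ is linked to a positive cell in row $j$. The covariates then embed in $\mathbb R^2$. Put
$$\theta=N^{-2},\qquad c_i=v_0+(N-i)\Lambda\theta,\qquad b=1,\qquad W_i=N^6,\qquad K=N^5.$$
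Give the cells in row $i$ an integer weight $w_i$ within distance $1$ of $N^4/h(c_i)$.

For a cover $e$, let $d_i=\sum_{r(a)=i}e_a\in[0,3]$. Then $\lambda_i(e)=c_i+w_id_i/N^6\in[c_i,c_i+\Lambda\theta]$, so $\lambda(e)$ is decreasing. By Proposition 3.6, $\mathrm{OPT}=\min_e\Psi(\lambda(e))+O(N^{-5})$. All $c_i$ and $\lambda_i(e)$ tend to $v_0$ uniformly as $N\to\infty$. Taylor's formula therefore gives, uniformly in $i$ and $e$,
$$H(\lambda_i(e))=H(c_i)+\theta d_i-\beta\theta^2d_i^2+o(\theta^2),\qquad\beta=-\frac{h'(v_0)}{2h(v_0)^2}>0.$$

The function $\Psi(\lambda(e))$ is increasing and concave in $e$. It is thus minimized by a cover that equals $(1,0)$ or $(0,1)$ on each link. Such covers correspond to orientations of the graph, with in-degrees $d_i$. If an orientation has $s$ sources and sinks in total, then $\sum d_i=3N/2$ and $\sum d_i^2=5N/2+2s$.

The largest possible $s$ is the largest number of vertices in an induced bipartite subgraph, and this number is $\kappa-N/2$. Indeed, deleting one end of each of the $3N/2-\kappa$ edges missed by a maximum cut leaves a bipartite graph. Conversely, the vertices outside an induced bipartite subgraph can be added to its two sides one at a time, each creating at most one uncut edge.

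Altogether,
$$\mathrm{OPT}=\frac1N\sum_iH(c_i)+\frac{3\theta}2-\beta\theta^2\Big(\frac32+\frac{2\kappa}N\Big)+o(\theta^2).$$
Repeating all observations equally often does not change $\mathrm{OPT}$. We can therefore arrange $n^{-\gamma}\le N^{-5}=o(\theta^2)$ with $n$ polynomial in $N$. An approximation within $n^{-\gamma}$ then determines $\kappa/N$ within $\eta_0$ for large $N$, which is NP-hard by (G2). ∎
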